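\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\x{\mathbf{x}} \def\t{\mathbf{t}} \def\y{\mathbf{y}} \def\z{\mathbf{z}}
\def\w{\mathbf{w}} \def\p{\mathbf{p}} \def\q{\mathbf{q}} \def\g{\mathbf{g}}
\def\e{\mathbf{e}} \def\bc{\mathbf{c}} \def\br{\mathbf{r}}
\def\X{\mathbf{X}} \def\Z{\mathbf{Z}} \def\M{\mathbf{M}} \def\G{\mathbf{G}}
\def\bS{\mathbf{S}} \def\bl{{\boldsymbol{\lambda}}} \def\bxi{{\boldsymbol{\xi}}}
\def\R{\mathbb{R}} \def\E{\mathbb{E}}
\def\cX{\mathcal{X}} \def\cT{\mathcal{T}} \def\cL{\mathcal{L}} \def\cA{\mathcal{A}}
\def\cY{\mathcal{Y}} \def\cP{\mathcal{P}} \def\cC{\mathcal{C}}

\newtheorem{Def}{Definition}[section]
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{assumption}{Assumption}

\title{A short convergence proof for risk averse\\ constrained blackbox optimization}
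\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Audet, Bigeon, Couderc and Kokkolaras that the four-timescale RAMSA algorithm converges almost surely to a saddle point of a smoothed conditional value-at-risk (CVaR) Lagrangian. The noise is removed by one martingale. The rest follows from one deterministic lemma, applied three times: a cluster point that maximizes an optimality gap must be stationary, since otherwise the iterates just before it would produce a cluster point with a larger gap. No differential equation is tracked and no theorem on stochastic approximation is used. The blackbox only needs to be bounded, and strict feasibility is not required. As in the original proof, the hypothesis on the domain of attraction means that the iterates remain there. It is made precise here as confinement to a compact subset, a condition that is necessary for the conclusion. An example shows that a single visit is not enough.
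\end{abstract}

\section{Introduction}

In blackbox optimization under uncertainty, an objective $C_0$ and constraints $C_1,\dots,C_m$ are known only through noisy outputs $C_j(\x,\bxi)$, where $\x$ lies in a box $\cX\subset\R^n$ and $\bxi$ is a random vector. A risk averse design is obtained by solving
\begin{equation}\label{cvar}
\begin{array}{cl}
\displaystyle\min_{\x\in\cX} & \mathrm{CVaR}_{\alpha_0}[C_0(\x,\bxi)]\\
\mbox{s.t.} & \mathrm{CVaR}_{\alpha_j}[C_j(\x,\bxi)]\le 0,\quad j=1,\dots,m,
\end{array}
\end{equation}
with levels $\alpha_j\in(0,1)$. Audet, Bigeon, Couderc and Kokkolaras~\cite{ABCK} smooth this problem with a truncated Gaussian kernel and solve it with their Risk Averse Multi-timescale Stochastic Approximation (RAMSA) algorithm. Their main result~\cite[Theorem 5.1]{ABCK} is its almost sure convergence to a saddle point.\footnote{All references to statements of~\cite{ABCK} are to the arXiv version of October 2023.} The existing tools for proving such a result are reviewed below.

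\subsection{Related work}

The proof in~\cite{ABCK} follows Chow et al.~\cite{Chow}. Each of the four timescales receives a limiting ordinary differential equation (ODE) and a Lyapunov analysis, and the two-timescale results of Borkar~\cite[Chapter 6]{Borkar} transfer the conclusions to the iterates. This route needs the limit of the second moment estimate, Lipschitz vector fields and Lipschitz equilibrium maps.

The ODE method is extended to any number of timescales in~\cite{Deb}, and to local attractors in~\cite{KB}, on the event that the iterates eventually stay in a compact subset of the domain of attraction. Projections make the limiting field discontinuous and call for further work~\cite{BM,SBM}. The martingale method of~\cite{Vid} avoids tracking an ODE, but assumes global exponential stability. Table~\ref{tab} compares these results.

\begin{table}[ht]
\centering\small
\caption{Scope of some convergence proofs with several timescales}\label{tab}
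\begin{tabular}{|l||c|c|c|c|}
\hline
Proof & Timescales & Projections & Local attractors & Tracks an ODE\\
\hline\hline
Deb and Bhatnagar~\cite{Deb} & any & no & no & yes\\ \hline
Karmakar and Bhatnagar~\cite{KB} & 2 & no & yes & yes\\ \hline
Singh et al.~\cite{SBM} & 2 & yes & no & yes\\ \hline
Vidyasagar~\cite{Vid} & 2 & no & no & no\\ \hline
Audet et al.~\cite{ABCK} (RAMSA) & 4 & yes & yes & yes\\ \hline
\textbf{This work} (RAMSA) & 4 & yes & yes & no\\ \hline
\end{tabular}
\end{table}

Several ideas used here are classical. Arguing by contradiction on a short stretch of iterates near a nonstationary cluster point goes back to Nurminskii~\cite{Nur}. Cluster points with an extreme Lyapunov value also appear within the ODE method, see for instance~\cite{MMM}. Gradient averaging belongs to the stochastic quasigradient literature~\cite{Erm}, and the pathwise treatment of the noise is in the manner of~\cite{KC}. The sign argument of Lemma~\ref{lem_t} is an instance of variation diminishing~\cite{Karlin}, and (\ref{sandwich}) is Danskin's envelope argument~\cite{Danskin}.

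\subsection{Contributions}

First, the ODE analyses and the theory behind them are replaced by Lemma~\ref{lem_max}. On a box, each coordinate moves in the direction given by the sign of its averaged gradient. Only these signs matter, so the second moment estimate merely has to be bounded.

Second, two points that~\cite{ABCK} passes over are settled. Truncated smoothing need not preserve convexity in the quantile variables $t_j$, and Section~\ref{sec_smooth} shows that it still leaves a single stationary point. Moreover, $t_j$ has no drift while its multiplier is zero, and Lemma~\ref{lem_max} allows for the resulting one-sided error.

Finally, after the algorithm is recalled in Section~\ref{sec_algo}, Section~\ref{sec_conv} gives a precise meaning to the hypothesis on the domain of attraction and states the theorem. The proof is in Appendix~\ref{app_proof}. Besides calculus, it uses only the almost sure convergence of martingales bounded in $L^2$.

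\section{Problem formulation}

Throughout, a box is a product of compact intervals of positive length. Only one property of the blackbox is needed.

\begin{assumption}\label{as1}
The functions $C_j$ are measurable, and there is a constant $B$ such that, almost surely, $|C_j(\x,\bxi)|\le B$ for all $\x\in\cX$ and $j=0,\dots,m$.
\end{assumption}

This is weaker than~\cite[Assumption 1]{ABCK}. There, item 3 bounds the difference of two outputs with independent samples by $L_3\operatorname{diam}\cX$, and item 1 bounds an output by $\kappa_1(\bxi)$. Freezing the second sample at a typical value $\bxi_2$ gives $B=\kappa_1(\bxi_2)+L_3\operatorname{diam}\cX$.

Following~\cite{RU}, the CVaR in Problem (\ref{cvar}) is defined as $\min_{t\in\R}\E[\tilde V_j(\x,t,\bxi)]$, where
\[
\tilde V_j(\x,t,\bxi)=t+\frac{(C_j(\x,\bxi)-t)^+}{1-\alpha_j}.
\]
A point $\y$ of a box $\prod_i[a_i,b_i]$ is called \emph{stationary} for a differentiable function $f$ if, for every $i$,
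\[
\partial_if(\y)>0\ \Longrightarrow\ y_i=a_i
\qquad\mbox{and}\qquad
\partial_if(\y)<0\ \Longrightarrow\ y_i=b_i .
\]

\section{Smooth approximation and Lagrangian relaxation}\label{sec_smooth}

\subsection{Truncated Gaussian smoothing}

Let $\cT=\prod_{j=0}^m[-T_j,T_j]$ and $\beta_1,\beta_2>0$. Given $\z=(\x,\t)$, take independent Gaussian variables with means $z_i$ and standard deviations $\sigma_i$, equal to $\beta_1$ for the coordinates of $\x$ and to $\beta_2$ for those of $\t$. Let $\Z=(\X,\Theta_0,\dots,\Theta_m)$ be this vector conditioned to lie in $\cX\times\cT$, independent of $\bxi$. It is the perturbed point sampled in~\cite[Algorithm 1]{ABCK}. For bounded measurable $\psi$, the mean $\E[\psi(\Z)]$ is a ratio of two Gaussian integrals over a fixed box. Hence it is $C^\infty$ in $\z$, and the quotient rule gives
\begin{equation}\label{score}
\partial_{z_i}\E[\psi(\Z)]=\sigma_i^{-2}\,\E[(Z_i-\E Z_i)\,\psi(\Z)].
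\end{equation}
With $V_j(\x,t_j)=\E[\tilde V_j(\X,\Theta_j,\bxi)]$, the smooth problem is
\begin{equation}\label{smooth}
\min_{(\x,\t)\in\cX\times\R^{m+1}}V_0(\x,t_0)\quad\mbox{s.t.}\quad V_j(\x,t_j)\le0,\quad j=1,\dots,m.
\end{equation}
Its Lagrangian, with the convention $\lambda_0=1$, is $L^\beta(\x,\t,\bl)=\sum_{j=0}^m\lambda_jV_j(\x,t_j)$.

As in~\cite[Section 3.2]{ABCK}, the bounds $T_j$ are taken large. Specifically, $\alpha_j(1-\alpha_j)T_j>2(B+\beta_2)$ is enough. Indeed, $\alpha_j|\theta|-\frac{B}{1-\alpha_j}\le\tilde V_j(\x,\theta,\bxi)\le\frac{|\theta|+B}{1-\alpha_j}$. For $t_j\in\{0,\pm T_j\}$, the variable $|\Theta_j-t_j|$ is half-normal and truncated from above, so its mean is at most $\beta_2$. Therefore
\begin{equation}\label{large}
V_j(\x,0)\le\frac{\beta_2+B}{1-\alpha_j}<\alpha_j(T_j-\beta_2)-\frac{B}{1-\alpha_j}\le V_j(\x,\pm T_j).
\end{equation}

\subsection{Elimination of the quantile variables}

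\begin{Lem}\label{lem_t}
The function $V_j(\x,\cdot)$ has exactly one stationary point $\hat t_j(\x)$ on $[-T_j,T_j]$. This point is interior, is the unique minimizer on this interval, and depends smoothly on $\x$.
\end{Lem}

\begin{proof}
Fix $\x$ and drop the index $j$. Then $V(\x,t)=\E[\varphi(\Theta)]$, where $\varphi(\theta)=\E[\tilde V(\X,\theta,\bxi)]$ is convex and, by (\ref{large}), not constant on $[-T,T]$. Put $\mu=\E\Theta$ and $h=\varphi-\E[\varphi(\Theta)]$. Two applications of (\ref{score}) give
\[
\beta_2^2\,\partial_tV=\E[(\Theta-\mu)h(\Theta)],\qquad
\beta_2^4\,\partial_t^2V=\E[(\Theta-\mu)^2h(\Theta)].
\]
By convexity, $\{\theta\in[-T,T]:h(\theta)\le0\}$ is an interval $[\theta_1,\theta_2]$. If $\partial_tV=0$, then $h(\Theta)$ is orthogonal to $1$ and $\Theta$, and so
\[
\beta_2^4\,\partial_t^2V=\E[(\Theta-\theta_1)(\Theta-\theta_2)h(\Theta)]>0,
\]
because the integrand is continuous, nonnegative and not identically zero. Thus $\partial_tV$ crosses zero upwards at each of its zeros, and there is at most one. By (\ref{large}), the minimum is attained in the interior, which provides a zero $\hat t(\x)$. The derivative is negative on its left and positive on its right, so the endpoints are not stationary. Smoothness follows from the implicit function theorem.
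\end{proof}

Define $c_j(\x)=V_j(\x,\hat t_j(\x))$, $\bc=(c_1,\dots,c_m)$ and, for $\bl\ge0$,
\[
F(\x,\bl)=c_0(\x)+\bl^\top\bc(\x)=\min_{\t\in\cT}L^\beta(\x,\t,\bl).
\]
Since $\partial_tV_j$ vanishes at $\hat t_j(\x)$, the chain rule gives $\nabla c_j(\x)=\nabla_\x V_j(\x,\hat t_j(\x))$.

\section{The RAMSA algorithm}\label{sec_algo}

The step sizes are those of~\cite[Assumption 2]{ABCK}.

\begin{assumption}\label{as2}
The deterministic positive sequences $s_1^k,\dots,s_4^k$ satisfy $\sum_ks_i^k=\infty$ and $\sum_k(s_i^k)^2<\infty$ for $i\le4$, and $s_i^k=o(s_{i+1}^k)$ for $i\le3$.
\end{assumption}

Let $\cL\subset\R^m_+$ be a box, $\epsilon>0$ and $\tilde L=\sum_{j=0}^m\lambda_j\tilde V_j$. The iterate is $\w^k=(\z^k,\bl^k)=(\x^k,\t^k,\bl^k)\in\cX\times\cT\times\cL$. Iteration $k$ draws a perturbation $\Z$ of $\z^k$ and two copies $\bxi_1,\bxi_2$ of $\bxi$, independently given the past, and computes
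\[
g^k_{z_i}=\frac{Z_i-\E Z_i}{\sigma_i^2}\Big(\tilde L(\Z,\bl^k,\bxi_1)-\tilde L(\z^k,\bl^k,\bxi_2)\Big),
\qquad
g^k_{\lambda_j}=\tilde V_j(\X,\Theta_j,\bxi_1),
\]
where $\E Z_i$ is the mean for the current $\z^k$. These vectors are uniformly bounded by Assumption~\ref{as1}. By (\ref{score}), the conditional mean of $\g^k$ given the past is $\nabla L^\beta(\w^k)$.\footnote{In~\cite[Algorithm 1]{ABCK}, $g_{\lambda_j}^k$ is printed with the sample $\bxi_1$ but the unperturbed point. The perturbed point is the one for which the unbiasedness used in the proof of~\cite[Lemma A.3]{ABCK} holds.} With coordinatewise operations and $\Pi$ denoting projection, the updates are
\begin{gather*}
\M^{k+1}=(1-s_4^k)\M^k+s_4^k\g^k,\qquad
\bS^{k+1}=(1-s_4^k)\bS^k+s_4^k(\g^k)^2,\qquad
\boldsymbol{\Delta}^k=\frac{\M^{k+1}}{\sqrt{\bS^{k+1}}+\epsilon},\\
\t^{k+1}=\Pi_\cT[\t^k-s_3^k\boldsymbol{\Delta}^k_\t],\qquad
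\x^{k+1}=\Pi_\cX[\x^k-s_2^k\boldsymbol{\Delta}^k_\x],\qquad
\bl^{k+1}=\Pi_\cL[\bl^k+s_1^k\boldsymbol{\Delta}^k_\bl],
\end{gather*}
starting from $\M^0=\g^0$ and $\bS^0=(\g^0)^2$. The algorithm presupposes $\bS^k\ge0$, which holds if $s_4^k\le1$ for all $k$.

\section{Convergence analysis}\label{sec_conv}

The theorem of~\cite{ABCK} assumes that $\x^K$ and $\bl^K$ lie, for some $K$, in the domains of attraction of $\x^*$ and $\bl^*$. The term is not defined there, so its meaning is taken from the way it is used in~\cite[Lemmas A.5 and A.6]{ABCK}. Only the following properties are retained.

\begin{Def}[Domain of attraction]\label{def}
Let $\cA$ be relatively open in $\cX\times\cL$, with projection $\Lambda$ on $\cL$. Let $\hat\x:\Lambda\to\cX$ be continuous with $(\hat\x(\bl),\bl)\in\cA$, and put $d(\bl)=F(\hat\x(\bl),\bl)$. Given $\bl^*\in\Lambda$ and $\x^*=\hat\x(\bl^*)$, the set $\cA$ is a domain of attraction of $(\x^*,\bl^*)$ if, for all $(\x,\bl)\in\cA$,
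\begin{enumerate}
\item[(a)] $F(\x,\bl)\ge d(\bl)$, and $\x$ is stationary for $F(\cdot,\bl)$ on $\cX$ only if $\x=\hat\x(\bl)$;
\item[(b)] $d(\bl)\le d(\bl^*)$, and $\bl$ is stationary for $-d$ on $\cL$ only if $\bl=\bl^*$.
\end{enumerate}
A run is captured by $\cA$ if there is a $K$ such that the points $(\x^k,\bl^k)$, $k\ge K$, lie in a compact subset of $\cA$. Both $K$ and this subset may depend on the run.
\end{Def}

Condition (b) makes sense because (a) makes $d$ differentiable. For $\bl'$ near $\bl$, both $(\hat\x(\bl'),\bl)$ and $(\hat\x(\bl),\bl')$ belong to $\cA$, and (a) at these two points reads
\begin{equation}\label{sandwich}
\bc(\hat\x(\bl'))^\top(\bl'-\bl)\ \le\ d(\bl')-d(\bl)\ \le\ \bc(\hat\x(\bl))^\top(\bl'-\bl).
\end{equation}
Hence $d$ is $C^1$, with $\nabla d(\bl)=\bc(\hat\x(\bl))$. Three comments relate the definition to~\cite{ABCK}.

First, the domains used there are of this type. They come from two projected gradient flows, with positive coordinatewise weights. One descends $F(\cdot,\bl)$ with $\bl$ frozen, and has the graph of a Lipschitz branch $\hat\x$ of local minimizers as an asymptotically stable set. The other ascends $d$, and has $\bl^*$ as an asymptotically stable point. The pairs $(\x,\bl)$ attracted to $\hat\x(\bl)$ by the first flow and to $\bl^*$ by the second form a relatively open set. It satisfies (a) and (b), because $F$ and $d$ are monotone along the flows and stationary points do not move.\footnote{If the basins are understood one $\bl$ at a time, only $\Lambda$ and the slices of $\cA$ are known to be open. Stationarity and Lipschitz continuity of $\hat\x$ then give (\ref{sandwich}) up to $O(\|\bl'-\bl\|^2)$, and the proof of Theorem~\ref{main} is unchanged.}

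Second, the proofs of the two cited lemmas take it as part of the definition that the iterates stay in the domain for all $k\ge K$. They then apply Borkar's theorem, which concerns globally stable equilibria and bounded iterates. Inside an open basin, the counterpart of boundedness is confinement to a compact subset, as in~\cite{KB}. In the globally stable case $\cA=\cX\times\cL$, every run is captured.

Third, every run converging to $(\x^*,\bl^*)$ is captured, so the conclusion below cannot hold on a larger set of runs. In particular, it is false for runs that are only known to visit a basin once. This phenomenon is familiar from the study of lock-in probabilities~\cite{Lock}, and Appendix~\ref{app_ex} gives an example for RAMSA.

\begin{Th}[{\cite[Theorem 5.1]{ABCK}}]\label{main}
Under Assumptions~\ref{as1} and~\ref{as2}, let $\cA$ be a domain of attraction of $(\x^*,\bl^*)$, with $\bl^*$ in the interior of $\cL$, and let $t_j^*=\hat t_j(\x^*)$. Then almost every run of RAMSA captured by $\cA$ converges to $(\x^*,\t^*,\bl^*)$. This point is a saddle point of $L^\beta$, that is,
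\[
L^\beta(\x,\t,\bl^*)\ \ge\ L^\beta(\x^*,\t^*,\bl^*)\ \ge\ L^\beta(\x^*,\t^*,\bl)
\]
for all $\bl\ge0$ and all $(\x,\t)\in\cX\times\R^{m+1}$ near $(\x^*,\t^*)$. Moreover, $(\x^*,\t^*)$ is a local solution of Problem~(\ref{smooth}).
\end{Th}

The proof in Appendix~\ref{app_proof} proceeds as follows.
\begin{itemize}
\item The average $\M^{k+1}$ is shown to equal $\nabla L^\beta(\w^k)+o(1)$.
\item One lemma shows, in turn, that the three gaps $L^\beta-F$, $F-d$ and $d(\bl^*)-d$ vanish at all cluster points.
\item The saddle point property is read off from $\nabla d(\bl^*)=0$.
\end{itemize}
The same argument shows that capture need not be assumed for runs that come arbitrarily close to the solution.

\begin{Cor}\label{cor}
In the setting of Theorem~\ref{main}, almost every run for which $(\x^*,\bl^*)$ is a cluster point of $(\x^k,\bl^k)$ is captured by $\cA$, and hence converges to $(\x^*,\t^*,\bl^*)$.
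\end{Cor}

\section{Concluding remarks}

This work derives the convergence of RAMSA from the signs of its coordinate updates. Since the magnitudes play no role, the proof also covers any other diagonal scaling that stays bounded above and away from zero. It does rely on the feasible sets being boxes, and it gives neither a convergence rate nor the probability of capture by a given domain.

\begin{thebibliography}{99}\small
\bibitem{ABCK} Audet, C., Bigeon, J., Couderc, R., Kokkolaras, M.: Risk averse constrained blackbox optimization under mixed aleatory/epistemic uncertainties. arXiv:2310.11380 (2023). Journal version: Comput. Optim. Appl. \textbf{92}, 375--435 (2025)
\bibitem{Lock} Borkar, V.S.: On the lock-in probability of stochastic approximation. Combin. Probab. Comput. \textbf{11}, 11--20 (2002)
\bibitem{Borkar} Borkar, V.S.: Stochastic Approximation: A Dynamical Systems Viewpoint. Cambridge University Press (2008)
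\bibitem{BM} Borowski, M., Miasojedow, B.: Convergence of projected stochastic approximation algorithm. arXiv:2501.08256 (2025)
\bibitem{Chow} Chow, Y., Ghavamzadeh, M., Janson, L., Pavone, M.: Risk-constrained reinforcement learning with percentile risk criteria. arXiv:1512.01629 (2015)
\bibitem{Danskin} Danskin, J.M.: The Theory of Max-Min. Springer (1967)
\bibitem{Deb} Deb, R., Bhatnagar, S.: $N$-timescale stochastic approximation: stability and convergence. arXiv:2112.03515 (2021)
\bibitem{Erm} Ermoliev, Yu.M.: Methods of Stochastic Programming (in Russian). Nauka, Moscow (1976)
\bibitem{Karlin} Karlin, S.: Total Positivity, Vol.~I. Stanford University Press (1968)
\bibitem{KB} Karmakar, P., Bhatnagar, S.: Two timescale stochastic approximation with controlled Markov noise and off-policy temporal difference learning. arXiv:1503.09105 (2015)
\bibitem{KC} Kushner, H.J., Clark, D.S.: Stochastic Approximation Methods for Constrained and Unconstrained Systems. Springer (1978)
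\bibitem{MMM} Majewski, S., Miasojedow, B., Moulines, E.: Analysis of nonsmooth stochastic approximation: the differential inclusion approach. arXiv:1805.01916 (2018)
\bibitem{Nur} Nurminskii, E.A.: Conditions for the convergence of the algorithms of nonlinear programming. Kibernetika, no.~6 (1972)
\bibitem{RU} Rockafellar, R.T., Uryasev, S.: Optimization of conditional value-at-risk. J. Risk \textbf{2}(3), 21--41 (2000)
\bibitem{SBM} Singh, R., Borkar, V.S., Moulines, E.: Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791 (2026)
\bibitem{Vid} Vidyasagar, M.: Convergence of two time-scale stochastic approximation: a martingale approach. arXiv:2603.14481 (2026)
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{main}}\label{app_proof}

Two lemmas are needed. The first one is the only probabilistic step.

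\begin{Lem}\label{lem_M}
Almost surely, $\M^k$ and $\bS^k$ are bounded and $\M^{k+1}-\nabla L^\beta(\w^k)\to0$.
\end{Lem}

\begin{proof}
Once $s_4^k\le1$, the updates of $\M^k$ and $\bS^k$ are convex combinations with uniformly bounded vectors, so both sequences are bounded. Hence $\w^{k+1}-\w^k=o(s_4^k)$. Since $L^\beta$ is smooth, $\G^k=\nabla L^\beta(\w^k)$ satisfies $\G^{k+1}-\G^k=o(s_4^k)$ as well.

The partial sums of $\sum_ls_4^l(\g^l-\G^l)$ form a martingale bounded in $L^2$, so the tails $\br^k=\sum_{l\ge k}s_4^l(\g^l-\G^l)$ exist and tend to $0$ almost surely. The vector $\e^k=\M^k-\G^k+\br^k$ satisfies
\[
\e^{k+1}=(1-s_4^k)\e^k+s_4^k\br^k+\G^k-\G^{k+1}=(1-s_4^k)\e^k+o(s_4^k).
\]
For each $\delta>0$, it follows that $\|\e^{k+1}\|-\delta\le(1-s_4^k)(\|\e^k\|-\delta)$ for large $k$. As $\sum_ks_4^k=\infty$, this gives $\limsup\|\e^k\|\le\delta$. Thus $\e^k\to0$, and the claim follows.
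\end{proof}

The second lemma is deterministic. A pair $(\y,\p)$ is called stationary when $\y$ is stationary for $U(\cdot,\p)$.

\begin{Lem}\label{lem_max}
Let $\cY=\prod_i[a_i,b_i]$ and $\cP$ be boxes, and let $(\y^k,\p^k)\in\cY\times\cP$ satisfy
\[
\y^{k+1}=\Pi_\cY[\y^k-s^kD^k\q^k],\qquad \p^{k+1}-\p^k=o(s^k).
\]
Here $0<s^k\to0$, $\sum_ks^k=\infty$, the vectors $\q^k$ are bounded, and the $D^k$ are bounded diagonal matrices with diagonal entries at least $\eta>0$. Let $\cC$ be the set of cluster points of $(\y^k,\p^k)$, and let $U$ be $C^1$ on a neighborhood of $\cC$ in $\cY\times\cP$. Assume that
\begin{enumerate}
\item[(i)] $U\ge0$ on $\cC$, and $U=0$ at the stationary points of $\cC$;
\item[(ii)] every cluster point $(\y,\p,\q)$ of $(\y^k,\p^k,\q^k)$ satisfies $q_i\le\partial_{y_i}U(\y,\p)$ for all $i$, with equality if $y_i>a_i$.
\end{enumerate}
Then every point of $\cC$ is stationary.
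\end{Lem}

\begin{proof}
It suffices to show that each maximizer of $U$ on the compact set $\cC$ is stationary. Indeed, (i) then gives $U=0$ on $\cC$, so that every point is a maximizer. Suppose that a maximizer $(\bar\y,\bar\p)=\lim_r(\y^{k_r},\p^{k_r})$ is not stationary. Put
\[
\gamma_i=\partial_{y_i}U(\bar\y,\bar\p),\qquad
\gamma=\min_{\gamma_i\ne0}|\gamma_i|,\qquad
\kappa=\eta\gamma/2,\qquad
R=\sup_k\|D^k\q^k\|.
\]
Take any $\tau>0$ so small that $|\partial_{y_i}U(\y,\bar\p)-\gamma_i|<\gamma/2$ for all $i$ and all $\y\in\cY$ with $\|\y-\bar\y\|\le R\tau$.

Now look back for a time $\tau$. Since $s^k\to0$ and $\sum_ks^k=\infty$, there are indices $l_r\to\infty$ with $\sum_{l_r\le k<k_r}s^k\to\tau$. Every cluster point taken along the windows $[l_r,k_r]$ has the form $(\y,\bar\p)$ with $\|\y-\bar\y\|\le R\tau$. After passing to a subsequence, $(\y^{l_r},\p^{l_r})$ tends to such a point $(\y',\bar\p)\in\cC$. Fix $\delta>0$. By (ii) and compactness, the following hold for large $r$ and $l_r\le k<k_r$.
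\begin{itemize}
\item If $\gamma_i<0$, then $q_i^k\le-\gamma/2$. Hence $y_i^{k+1}\ge\min(b_i,\,y_i^k+\kappa s^k)$.
\item If $\gamma_i>0$, then $q_i^k\ge\gamma/2$ whenever $y_i^k\ge a_i+\delta$. As $Rs^k\le\delta$, in all cases $y_i^{k+1}\le\max(a_i+2\delta,\,y_i^k-\kappa s^k)$.
\end{itemize}
Iterating over the window, and letting $r\to\infty$ and then $\delta\to0$, gives
\[
\bar y_i\ge\min(b_i,\,y_i'+\kappa\tau)\ \mbox{ if }\gamma_i<0,\qquad
\bar y_i\le\max(a_i,\,y_i'-\kappa\tau)\ \mbox{ if }\gamma_i>0.
\]
So $\gamma_i(y_i'-\bar y_i)\ge0$ for every $i$, and $\gamma_i(y_i'-\bar y_i)\ge\gamma\kappa\tau$ for an index $i$ at which stationarity fails. Since $\|\y'-\bar\y\|\le R\tau$,
\[
U(\y',\bar\p)-U(\bar\y,\bar\p)\ \ge\ \gamma\kappa\tau-o(\tau).
\]
This is positive for small $\tau$, which contradicts maximality.
\end{proof}

Fix a captured run for which Lemma~\ref{lem_M} holds, and let $\Omega$ be the set of cluster points of $\w^k$. Then $(\x,\bl)\in\cA$ for all $(\x,\t,\bl)\in\Omega$. Whenever a subsequence of $\w^k$ tends to $\w$, the corresponding $\M^{k+1}$ tend to $\nabla L^\beta(\w)$. The weights $1/(\sqrt{\bS^{k+1}}+\epsilon)$ are bounded above and away from zero. They provide the matrices $D^k$ in three applications of Lemma~\ref{lem_max}, in which $\p$ collects the slower variables.

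\medskip\noindent
\textbf{Step 1: The $\t$-update.} Take $\y=\t$, $\p=(\x,\bl)$, $s^k=s_3^k$, $\q^k=\M_\t^{k+1}$ and
\[
U=L^\beta-F=\sum_{j=0}^m\lambda_j\big(V_j(\x,t_j)-c_j(\x)\big)\ge0.
\]
By Lemma~\ref{lem_t}, stationarity means that
\begin{equation}\label{tstat}
t_j=\hat t_j(\x)\quad\mbox{whenever }\lambda_j>0.
\end{equation}
This gives (i), and (ii) holds with equality. Hence (\ref{tstat}) holds on $\Omega$. Consequently, on $\Omega$,
\begin{equation}\label{drift}
\nabla_\x L^\beta=\nabla_\x F,\qquad\mbox{and}\qquad
\partial_{\lambda_j}L^\beta=V_j(\x,t_j)\ge c_j(\x)\ \mbox{ with equality if }\lambda_j>0.
\end{equation}

\medskip\noindent
\textbf{Step 2: The $\x$-update.} Take $\y=\x$, $\p=\bl$, $s^k=s_2^k$, $\q^k=\M_\x^{k+1}$ and $U=F-d$. Definition~\ref{def}(a) gives (i), and the first part of (\ref{drift}) gives (ii). Hence $\x=\hat\x(\bl)$ on $\Omega$.

\medskip\noindent
\textbf{Step 3: The $\bl$-update.} Take $\y=\bl$, no $\p$, $s^k=s_1^k$, $\q^k=-\M_\bl^{k+1}$ and $U=d(\bl^*)-d$. Definition~\ref{def}(b) gives (i). By (\ref{sandwich}) and Step~2, $\partial_{\lambda_j}U=-c_j(\x)$ on $\Omega$, so the second part of (\ref{drift}) gives (ii). Hence $\bl=\bl^*$ on $\Omega$.

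\medskip\noindent
\textbf{Conclusion: the limit is a saddle point.} On $\Omega$, Step~3 gives $\bl=\bl^*$, Step~2 gives $\x=\x^*$, and (\ref{tstat}) gives $\t=\t^*$ because every $\lambda_j^*$ is positive. The bounded sequence $\w^k$ has a single cluster point, so it converges.

Since $\bl^*$ is an interior maximizer of $d$, it satisfies $\bc(\x^*)=\nabla d(\bl^*)=0$. Thus $(\x^*,\t^*)$ is feasible, with all constraints active. If $(\x,\t)\in\cX\times\R^{m+1}$ is near $(\x^*,\t^*)$, then $(\x,\bl^*)\in\cA$, and $\t\in\cT$ by Lemma~\ref{lem_t}. Therefore, for every $\bl\ge0$,
\[
L^\beta(\x,\t,\bl^*)\ \ge\ F(\x,\bl^*)\ \ge\ d(\bl^*)\ =\ V_0(\x^*,t_0^*)\ =\ L^\beta(\x^*,\t^*,\bl).
\]
This is the saddle point property. If $(\x,\t)$ is also feasible, then $V_0(\x,t_0)\ge L^\beta(\x,\t,\bl^*)\ge V_0(\x^*,t_0^*)$, which is local optimality. \qed

\section{Complements on the domain of attraction}\label{app_ex}

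Nothing in this appendix is used in the proof of Theorem~\ref{main}.

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $N\subset\cA$ be a closed ball of $\cX\times\cL$ with center $(\x^*,\bl^*)$ and radius $\rho>0$. Suppose that the run is outside $N$ infinitely often. Then there are infinitely many disjoint intervals of indices on which $(\x^k,\bl^k)\in N$, whose first iterates tend to $(\x^*,\bl^*)$, and whose last iterates are followed by an exit from $N$. Let $\Omega'\subset\Omega$ be the set of cluster points of $\w^k$ along these intervals. Step~1 does not use capture, so (\ref{drift}) holds on $\Omega'$.

In Steps 2 and 3, the proof of Lemma~\ref{lem_max} applies to the cluster points along the intervals, provided that each late window $[l_r,k_r]$ lies in the interval containing $k_r$. This is so for small $\tau$. Indeed, the limit of the first iterates is stationary, so it differs from $(\bar\y,\bar\p)$. When $R\tau$ is less than the distance between these two points, no late window contains the first index of an interval.

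Hence $(\x,\bl)=(\x^*,\bl^*)$ on $\Omega'$. But the last iterates are at distance $\rho-o(1)$ from this point, a contradiction.
\end{proof}

\noindent\textbf{A problem for which one visit is not enough.}
Let $n=m=1$, $\cX=[-2,2]$, $\cL=[0,3/2]$, $T_j=50$, $\alpha_j=1/2$ and $\beta_1=\beta_2=\beta\le1$. Let $\xi$ be uniform on $[-3,1]$ and
\[
C_j(x,\xi)=f_j(x)+\xi,\qquad f_0(x)=x^4/2-2x^2,\qquad f_1(x)=x^2-1.
\]
These outputs are bounded by $5$, are Lipschitz in $x$ and have continuous distributions. Near $(x,t)=(1,f_j(1)-1)$,
\[
\E[\tilde V_j(x,t,\xi)]=t+\tfrac14(f_j(x)+1-t)^2 .
\]
This polynomial is strongly convex in $t$, with minimum $f_j(x)$. As $\beta\to0$, the smoothed function $V_j$ converges to it locally with all derivatives, so $c_j\to f_j$ in $C^2$ near $x=1$.

In the limit, the system $\partial_xF=0$, $c_1=0$ has the solution $(x,\lambda)=(1,1)$, with invertible Jacobian $\left(\begin{smallmatrix}4&2\\2&0\end{smallmatrix}\right)$. For small $\beta$, it therefore has a nearby solution $(x^*,\lambda^*)$, at which $\partial_x^2F>0$ and $d''=-(c_1')^2/\partial_x^2F<0$. A suitable small rectangle $\cA_+$ around this point is thus a domain of attraction, both in the sense of Definition~\ref{def} and for the flows of~\cite{ABCK}. By symmetry, its mirror image $\cA_-$ is a domain of attraction of $(-x^*,\lambda^*)$.

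Start at $(x^0,\t^0,\lambda^0)=(x^*,\mathbf{0},\lambda^*)$. Then $\Delta_x^0=g_x^0/(|g_x^0|+\epsilon)$. This is positive when $X>\E X$ and $\Theta_0,\Theta_1>10$, an event of positive probability. Choose $\nu>0$ in the support of $\Delta_x^0$, set $s_2^0=2x^*/\nu$, and take $s_1^0$ small. With positive probability, $(x^1,\lambda^1)\in\cA_-$. Such a run visits both domains and cannot converge to both points.

\end{document}
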